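# Lead–Lag Bias and the Sharp Sparsity Threshold of the De-sparsified Dantzig Selector in Longitudinal Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the sparsity assumption behind the de-sparsified Dantzig selector of Huey (2025) can be relaxed. The setting is a linear model with $n$ clusters of fixed size $K$ and $p\ge n$ covariates. We assume subgaussian data, bounded eigenvalues, a projection vector of bounded $\ell_1$-norm, an independent moment-type working covariance, and tuning parameters that are large multiples of $\sqrt{\log p/n}$. Let $s$ and $s_v$ be the sparsities of the coefficient and projection vectors. The studentized estimator is asymptotically standard normal if $s^2\log p=o(n)$ and $s\min\{s,s_v\}\log^2p=o(n)$. For $K\ge2$ and $\log p=o(n^{1/3})$, both conditions are necessary in the worst case. The main counterexample is Gaussian and has $s_v=1$. In it the correct working covariance produces a bias of order $s\sqrt{\log p/n}$ standard errors, while working independence gives valid inference. For separable Gaussian designs with Gaussian errors, it suffices that $s\log^2p=o(n)$ and $\min\{s,s_v\}\log p=o(\sqrt n)$.

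## 1 Introduction

Longitudinal studies often record more covariates than subjects, and confidence intervals for single coefficients are then commonly obtained by de-sparsifying a regularized fit. Huey (2025) starts from a Dantzig selector (Candès and Tao, 2007) and corrects it with a projected generalized estimating equation (GEE). For the linear model, that paper gives asymptotic normality, and efficiency under Gaussian errors and a correct working covariance, when

$$\max\{s,s_v\}\log p=o(\sqrt n).\tag{1.1}$$

It also remarks, citing Janková and van de Geer (2018), that this level of sparsity may be necessary.

We find the exact condition that replaces (1.1) for this estimator, under the assumptions of Section 2. When $s_v$ is small, the admissible $s$ grows by a factor $\sqrt{\log p}$ and in general no further. The obstruction comes from an interaction between the linear program and repeated measurements, and it vanishes in separable Gaussian models.

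### 1.1 Related Work

Condition (1.1) is inherited from the estimating-equation theory of Neykov et al. (2018). Fang et al. (2020) and Xia and Shojaie (2022) develop related longitudinal procedures. For independent data, Javanmard and Montanari (2014) remove the restriction on $s_v$ when $s\log p=o(\sqrt n)$. Chernozhukov et al. (2018) obtain a condition on the product $ss_v$ by cross-fitting the initial estimators.

The closest results concern the Lasso with independent Gaussian observations. Javanmard and Montanari (2018) prove normality when $s\log^2p=o(n)$ and $\min\{s,s_v\}\log p=o(\sqrt n)$, given $\ell_1$ bounds on the precision matrix. They and Cai and Guo (2017) also give minimax lower bounds, which do not obstruct inference when $s_v$ is small. Bellec and Zhang (2022) improve the first condition to $s\log p=o(n)$ by a degrees-of-freedom adjustment. They show that the unadjusted estimator can fail near $s=n^{2/3}$ for dense projection vectors. We borrow two ideas from these papers: conditioning on all but a few Gaussian directions, and correlating the target covariate with a combination of the active ones.

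The Dantzig selector and the Lasso obey similar estimation bounds (Bickel et al., 2009). They can nevertheless differ in three dimensions (Meinshausen et al., 2007), and the Dantzig solution need not be unique (Dicker and Lin, 2013). Our main example turns such non-uniqueness, at the population level, into a bias. We know of no earlier sharp sparsity threshold for a de-sparsified Dantzig selector.

### 1.2 Notation

We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|_2$ also for the spectral norm. The vector $e_j$ is the $j$th basis vector and $\mathbf 1_J$ is the indicator of a set $J$. On other vectors and matrices, the subscript $J$ selects coordinates or columns. For a $K\times K$ matrix $B$, boldface denotes $\mathbf B=I_n\otimes B$. We put $N=nK$ and $\gamma=\sqrt{\log p/n}$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

### 1.3 Contribution

Under the assumptions of Section 2, our results are the following.

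1. We prove normality under a pair of conditions weaker than (1.1), without changing the estimator (Theorem 2.1).
2. We show that neither condition can be weakened when $K\ge2$ and $\log p=o(n^{1/3})$ (Theorem 2.2).
3. We compute the leading bias in a Gaussian family. Its constant is governed by the commutator of the inverse working covariance with the temporal correlation of the covariates (Theorem 3.1).
4. We prove normality up to $s=o(n/\log^2p)$ for separable Gaussian designs with Gaussian errors, provided $\min\{s,s_v\}\log p=o(\sqrt n)$ (Theorem 4.1).

## 2 Set-Up

### 2.1 Data and Model

We observe $n$ iid clusters $Y_i=X_i\beta+\varepsilon_i\in\mathbb R^K$, with $K$ fixed and $p\ge n$. The rows $X_{it}\in\mathbb R^p$ of $X_i$ are centered. The error $\varepsilon_i$ is centered, independent of $X_i$, and has covariance $V$. Let $s=\max\{1,\|\beta\|_0\}$.

Stacking the clusters gives $\mathbb Y=\mathbb X\beta+\varepsilon\in\mathbb R^N$. Define

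$$S_B=N^{-1}\mathbb X^T\mathbf B\mathbb X,\qquad \Sigma_B=\mathbb E S_B,\qquad S=S_I,\qquad\Sigma=\Sigma_I,$$

where $B$ is held fixed in the expectation.

### 2.2 Method of Inference

Let $\hat V_n$ be a positive definite working covariance with limit $\tilde V$. Put $\hat W=\hat V_n^{-1}$, $W=\tilde V^{-1}$ and $H=S_{\hat W}$. Huey's procedure first computes

$$\hat\beta\in\arg\min\{\|d\|_1:\|N^{-1}\mathbb X^T(\mathbb Y-\mathbb Xd)\|_\infty\le\lambda\},\tag{2.1}$$

$$\hat v\in\arg\min\{\|w\|_1:\|Hw-e_j\|_\infty\le\lambda'\},\tag{2.2}$$

with $\hat v$ chosen as a function of $H$. The estimate $\hat T_n$ of $\beta_j$ is the root in $T$ of

$$\hat v^T\mathbb X^T\hat{\mathbf W}\big[\mathbb Y-\mathbb X\{\hat\beta+(T-\hat\beta_j)e_j\}\big]=0.\tag{2.3}$$

With residuals $\hat\varepsilon_i=Y_i-X_i\hat\beta$ and $\check V=n^{-1}\sum_i\hat\varepsilon_i\hat\varepsilon_i^T$, the studentized statistic is

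$$\hat U_n=\sqrt{n/\hat\Delta}\,(\hat T_n-\beta_j),\qquad\hat\Delta=K^{-1}\hat v^TS_{\hat W\check V\hat W}\hat v.$$

The population quantities are $v=\Sigma_W^{-1}e_j$, $s_v=\|v\|_0$ and $\Delta=K^{-1}v^T\Sigma_{WVW}v$.

### 2.3 Main Theoretical Results

The following assumptions involve a fixed constant $M$.

**Assumption 1 (A1).** The subgaussian norms of $\varepsilon_{it}$, and of $X_{it}^Td$ for unit vectors $d$, are at most $M$.

**Assumption 2 (A2).** $\mathbb EX_{it}X_{it}^T=\Sigma$ for every $t$. The eigenvalues of $\Sigma$, $V$ and $\tilde V$ lie in $[M^{-1},M]$.

**Assumption 3 (A3).** $\|v\|_1\le M$.

**Assumption 4 (A4).** $\hat V_n$ is independent of the data, and $\|\hat V_n-\tilde V\|_2=O_p(n^{-1/2}+s\gamma^2)$.

Throughout, $\lambda=A\gamma$ and $\lambda'=A'\gamma$. Here $A$ and $A'$ are any fixed constants exceeding a bound that depends only on $M$ and $K$.

**Remark 1 (Discussion of Assumptions).** A1–A3 are Huey's regularity conditions. A4 describes moment estimators computed, as in that paper, from an independent sample of size $n$. Indeed, Lemma B.1 and fact (F1) of Appendix A give $\check V-V=O_p(n^{-1/2}+s\gamma^2)$ on that sample, and the rate passes to smooth functions of $\check V$.

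By Lyapunov's theorem,

$$Z_n:=\sqrt{n/\Delta}\,N^{-1}v^T\mathbb X^T\mathbf W\varepsilon\ \overset d\to\ N(0,1).$$

**Theorem 2.1.** *Suppose that A1–A4 hold and*

$$s^2\log p=o(n),\qquad s\min\{s,s_v\}\log^2p=o(n).\tag{2.4}$$

*Then $\hat\Delta=\Delta+o_p(1)$ and $\hat U_n=Z_n+o_p(1)$.*

*Proof.* Deferred to Appendix A.1.

**Theorem 2.2.** *Let $K\ge2$ and $\log p=o(n^{1/3})$. Let $\bar s,\bar s_v$ be sequences of positive integers that violate (2.4). There is a sequence of models satisfying A1–A4, with Gaussian covariates and errors, $\hat V_n=V$, $s\le\bar s$ and $s_v\le\bar s_v$, along which $\hat U_n$ does not converge to $N(0,1)$.*

*Proof.* Deferred to Appendix A.3.

**Remark 2 (Efficiency).** If $\tilde V=V$, then $\Delta=[(\mathbb EX_i^TV^{-1}X_i)^{-1}]_{jj}$. This is the Gaussian efficiency bound in Huey (2025), so that variance is attained throughout the ranges of Theorems 2.1 and 4.1.

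## 3 Lead–Lag Bias in High-Dimensional Models

### 3.1 Construction

Fix $V$, $\tilde V$ and a positive definite $K\times K$ correlation matrix $R$. Fix also an antisymmetric matrix $\Omega$ with $R-\Omega^TR^{-1}\Omega\succ0$. Take $j=1$, $s=3m$, $J=\{2,\dots,s+1\}$ and $\beta=\mathbf 1_J$, so the target coefficient is zero. Set

$$\Gamma=I_m\otimes\begin{pmatrix}1&1/2&0\\1/2&1&1/2\\0&1/2&1\end{pmatrix},\qquad u^*=\Gamma^{-1}\mathbf 1=(1,0,1,\ \dots,\ 1,0,1)^T.$$

Columns $2,\dots,p$ of $X_i$ are matrix normal, with row covariance $R$ and column covariance $\operatorname{diag}(\Gamma,I)$. The first column is

$$x_i=\Omega^TR^{-1}y_i+\eta_i,\qquad y_i=X_{i,J}u^*/\sqrt{2m},$$

with independent $\eta_i\sim N(0,R-\Omega^TR^{-1}\Omega)$. The errors are Gaussian.

Both $x_i$ and $y_i$ are $N(0,R)$, and $\mathbb Ey_ix_i^T=\Omega$. The target covariate thus leads or lags one combination of the active covariates, but it is independent of all other covariates at the same visit. Since $\operatorname{tr}(B\Omega)=0$ for symmetric $B$,

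$$\Sigma=\operatorname{diag}(1,\Gamma,I),\qquad\Sigma_B=K^{-1}\operatorname{tr}(BR)\,\Sigma\quad\text{for all symmetric }B.\tag{3.1}$$

Every expected GEE Hessian is therefore the same as for the separable design $\Omega=0$. In particular $s_v=1$ and A1–A3 hold.

### 3.2 The Bias

**Theorem 3.1.** *In this model, assume A4, $s\to\infty$ and $s\log^2p=o(n)$.*

*(a) We have*

$$\hat U_n=Z_n-\{\mu+o_p(1)\}\,s\lambda+o_p(1),\qquad\mu=\frac{2\operatorname{tr}(WR\Omega)}{3\sqrt{\pi\operatorname{tr}(R^2)\operatorname{tr}(WVWR)}}.$$

*(b) If $\hat V_n=\tilde V$ commutes with $R$, for example if $\hat V_n=I_K$, then $\hat U_n=Z_n+o_p(1)$.*

*(c) If (2.1) is replaced by the Lasso, which minimizes $(2N)^{-1}\|\mathbb Y-\mathbb Xd\|_2^2+\lambda\|d\|_1$, then $\hat U_n=Z_n+o_p(1)$ whenever $s^3\log p=o(n^2)$.*

*Proof.* Deferred to Appendix A.2.

Antisymmetry gives $2\operatorname{tr}(WR\Omega)=\operatorname{tr}\{(WR-RW)\Omega\}$. If $\tilde V$ and $R$ do not commute, any small positive multiple $\Omega$ of $RW-WR$ therefore yields $\mu>0$. This applies to the correctly specified pair used in Huey's simulations: $K=4$, $R=AR(0.5)$ and $\tilde V=V=AR(0.3)$.

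If $s\lambda\to\tau<\infty$, the limit of $\hat U_n$ is $N(-\mu\tau,1)$. If $\mu\ne0$ and $s\lambda\to\infty$, coverage tends to zero.

The source of the bias is visible in the solutions. On $J$, the Lasso shrinks the least squares fit by $\lambda S_{JJ}^{-1}\mathbf 1$. The Dantzig selector shrinks it by $\lambda S_{JJ}^{-1}\operatorname{sgn}(S_{JJ}^{-1}\mathbf 1)$. One third of the entries of $\Gamma^{-1}\mathbf 1$ vanish, so sampling noise in the design decides $s/3$ of these signs. The GEE weights correlate that noise with the sample Hessian in (2.3), and the $s/3$ contributions add up.

**Remark 3 (Matching the Weights).** Inserting the working covariance into (2.1) does not raise the worst-case threshold. Take $K=2$, $R_{12}=1/2$ and $\hat V_n=V=I_2$, so the weighted and unweighted programs coincide. Let $\Omega$ now be symmetric, with zero diagonal and $\Omega_{12}=1/4$. Part (a) still holds, with $\mu>0$, if additionally $s=o(\sqrt n)$. This is verified in Appendix A.2.

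## 4 Extension to Nearly Linear Sparsity for Separable Designs

Separability rules out the examples behind Theorem 2.2, whatever the working covariance.

**Theorem 4.1.** *Assume A1–A4 and Gaussian errors. Suppose that $X_i$ is Gaussian with $\operatorname{Cov}(X_{it},X_{it'})=R_{tt'}\Sigma$, where $R$ is a correlation matrix with eigenvalues at least $M^{-1}$. If*

$$s\log^2p=o(n),\qquad\min\{s,s_v\}\log p=o(\sqrt n),$$

*then $\hat\Delta=\Delta+o_p(1)$ and $\hat U_n=Z_n+o_p(1)$.*

*Proof.* Deferred to Appendix A.4.

These are the sparsity conditions that Javanmard and Montanari (2018) obtain for the Lasso with $K=1$. Their argument uses stability of the Lasso solution, whereas the Dantzig solution can jump as the design changes. We instead control increments of the optimal value of the linear program. No uniqueness or minimum signal condition is needed.

## 5 Discussion

For $K\ge2$ and $\log p=o(n^{1/3})$, condition (2.4) is the exact replacement for (1.1) in the linear model. Beyond it, validity depends on features of the covariate process that the matrices $\Sigma_B$, with $B$ symmetric, do not record.

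The negative results concern this estimator and are not minimax lower bounds, as parts (b) and (c) of Theorem 3.1 show. They are worst-case statements, and the example of Section 3 relies on exact zeros in $\Gamma^{-1}\mathbf 1$. We do not claim that the logarithmic factors in Theorem 4.1 are optimal. Binary outcomes and cross-validated tuning are not treated.

## References

- Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.
- Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
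- Dicker, L. and Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* 41.
- Fang, E. X., Ning, Y. and Li, R. (2020). Test of significance for high-dimensional longitudinal data. *Ann. Statist.* 48.
- Huey, N. W. (2025). High-dimensional longitudinal inference via a de-sparsified Dantzig-selector. arXiv:2508.07498.
- Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
- Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.
- Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.
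- Meinshausen, N., Rocha, G. and Yu, B. (2007). A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.* 35.
- Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* 33.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Xia, L. and Shojaie, A. (2022). Inference for linear functionals of high-dimensional longitudinal proteomics data using generalized estimating equations. arXiv:2207.11686.

## Appendix A: Proofs

Write $\delta=\hat\beta-\beta$ and $b=N^{-1}\mathbb X^T\varepsilon$. In every model considered below, $s\lambda^2\to0$. We use three standard facts, whose constants depend only on $M$ and $K$. The last two follow by applying the cited result at each visit and averaging.

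**(F1)** For deterministic unit vectors $d,d'$ and $\|B\|_2\le1$, the centered averages $d^T(S_B-\Sigma_B)d'$ and $N^{-1}d^T\mathbb X^T\mathbf B\varepsilon$ have variance at most $C/n$. Each is at most $C\gamma$ in absolute value with probability at least $1-2p^{-4}$ (Vershynin, 2010, Proposition 5.16).

**(F2)** With probability at least $1-Ce^{-cn}$, every $d$ satisfies $\|d\|_2^2\le C(d^TSd+\gamma^2\|d\|_1^2)$. This is the lower restricted eigenvalue bound of Loh and Wainwright (2012) for uncorrupted subgaussian covariates.

**(F3)** For deterministic $J$ with $|J|=o(n)$, we have $\|S_{JJ}-\Sigma_{JJ}\|_2=O_p(\sqrt{|J|/n})$ (Vershynin, 2010, Remark 5.40).

Lemma B.2 reduces each theorem to the study of the remainder $\mathcal R=(H\hat v-e_j)^T\delta$.

### A.1 Proof of Theorem 2.1

Condition (2.4) gives $s\lambda\to0$ and $s\log^2p=o(n)$, so case (i) of Lemma B.2 applies. With $h=\hat v-v$ and $g=S_Wv-e_j$,

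$$\mathcal R=h^TH\delta+v^T(H-S_W)\delta+g^T\delta.$$

By Lemmas B.1 and B.2,

$$|h^TH\delta|\le\min\big\{\|Hh\|_\infty\|\delta\|_1,\ (h^THh\cdot\delta^TH\delta)^{1/2}\big\}=O_p\big(\sqrt{s\min\{s,s_v\}}\,\lambda^2\big).$$

Since $\|\hat W-W\|_2=o_p(\lambda)$, the second term is bounded in absolute value by

$$\|\hat W-W\|_2(v^TSv\cdot\delta^TS\delta)^{1/2}=o_p(\sqrt s\lambda^2).$$

Let $\mathcal A$ be the deterministic set in Lemma B.3. By (F1), $\|g_{\mathcal A}\|_2=O_p(\sqrt{s/n})$ and $\|g\|_\infty=O_p(\lambda)$. Hence

$$|g^T\delta|\le\|g_{\mathcal A}\|_2\|\delta\|_2+\|g\|_\infty\|\delta_{\mathcal A^c}\|_1=O_p(s\lambda/\sqrt n).$$

All three terms are $o_p(n^{-1/2})$ under (2.4). ∎

### A.2 Proof of Theorem 3.1

Let $x,y,\eta\in\mathbb R^N$ denote the stacked vectors.

**Step 1: a cancellation.** Suppose that $B$ is deterministic, symmetric and commutes with $R$. If $d\in\mathbb R^s$ is a function of $S_{JJ}$, then

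$$n^{-1/2}x^T\mathbf B\mathbb X_Jd=O_p(\|d\|_2).\tag{A.1}$$

To see this, use an orthonormal basis of $\mathbb R^K$ that diagonalizes $R$ and $B$. In this basis $\mathbb X_J$ splits into independent $n\times s$ matrices $X^{(1)},\dots,X^{(K)}$ with iid centered Gaussian rows. Their Gram matrices determine $S_{JJ}$, and hence $d$.

The antisymmetric matrix $\Omega$ still has zero diagonal. Thus $x^T\mathbf B\mathbb X_Jd$ equals $\eta^T\mathbf B\mathbb X_Jd$ plus a fixed linear combination of the terms $(y^{(t')})^TX^{(t)}d$ with $t\ne t'$, where $y^{(t')}=X^{(t')}u^*/\sqrt{2m}$.

Given the Gram matrices and $X^{(t')}$, the vector $X^{(t)}d$ is spherically symmetric in $\mathbb R^n$. The corresponding term has conditional second moment $\|y^{(t')}\|_2^2\|X^{(t)}d\|_2^2/n=O_p(n\|d\|_2^2)$. The same order holds for the term in $\eta$, which is independent of $\mathbb X_J$. This proves (A.1).

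**Step 2: the solution of (2.1).** Define $u,\delta$ to vanish off $J$ and to satisfy

$$u_J=S_{JJ}^{-1}\mathbf 1,\qquad\sigma=\operatorname{sgn}(u_J),\qquad\delta_J=S_{JJ}^{-1}(b_J-\lambda\sigma).\tag{A.2}$$

We check that the conditions of Lemma B.4 hold with probability tending to one. Each entry of $u_J\det S_{JJ}$ is a nonzero polynomial in $\mathbb X_J$, so it is nonzero almost surely. By (F1) and (F3), $\|u\|_2\le C\sqrt s$ and $\|\delta\|_2\le C\sqrt s\lambda<1$.

Columns $l>s+1$ are Gaussian and independent of $(\mathbb X_J,\varepsilon)$. Conditionally on this pair, $(Su)_l$ has variance at most $Cs/n$. The conditional variance of $(b-S\delta)_l$ is at most $K\|\varepsilon-\mathbb X\delta\|_2^2/N^2\le2M/n$. A union bound gives $|(Su)_l|<1$ and $|(b-S\delta)_l|<\lambda$ for all such $l$.

For the first column, let $P$ be the orthogonal projection onto the range of $\mathbb X_J$. Applying (A.1) with $B=I$ gives $(Su)_1=O_p(\sqrt{s/n})$ and

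$$(b-S\delta)_1=N^{-1}x^T(I-P)\varepsilon+\lambda N^{-1}x^T\mathbb X_JS_{JJ}^{-1}\sigma=O_p(n^{-1/2})=o_p(\lambda).$$

Hence (A.2) gives the unique solution of (2.1).

**Step 3: reduction to a sum of signs.** By (3.1), case (ii) of Lemma B.2 applies, with

$$v=Ke_1/\operatorname{tr}(WR),\qquad\Delta=\operatorname{tr}(WVWR)/\{\operatorname{tr}(WR)\}^2.$$

As $s_v=1$, we have $h^TH\delta=O_p(\sqrt s\lambda^2)=o_p(n^{-1/2})$. Define

$$g=n^{-1/2}\mathbb X_J^T\hat{\mathbf W}x,\qquad\phi=n^{-1/2}(\mathbb X_J^Ty-\mathbb E\,\mathbb X_J^Ty).$$

Given $\hat V_n$, both vectors are centered, and (F1) shows that their norms are $O_p(\sqrt s)$. The remaining part of $\mathcal R$ is $\bar v_1g^T\delta_J/(K\sqrt n)$. Given $(\mathbb X,\hat V_n)$, the variable $g^TS_{JJ}^{-1}b_J$ is centered with variance $O_p(s/n)$. Therefore

$$\hat U_n=\{1+o_p(1)\}\left\{Z_n+\frac{\lambda\,g^TS_{JJ}^{-1}\sigma}{\sqrt{\operatorname{tr}(WVWR)}}+o_p(1)\right\}.\tag{A.3}$$

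Part (b) follows from (A.1) with $B=W$ and $d=S_{JJ}^{-1}\sigma$.

**Step 4: evaluating the sum.** Since $\Gamma u^*=\mathbf 1$,

$$u_J=u^*-\frac{\sqrt{2m}}{K\sqrt n}\,S_{JJ}^{-1}\phi.\tag{A.4}$$

Call an index $l$ *middle* if $u_l^*=0$, and *outer* otherwise. For middle $l$, put $F_l=\mathbb X_J\Gamma^{-1}e_l$. These vectors are iid $N(0,2\mathbf R)$, because $(\Gamma^{-1})_{ll}=2$. They are independent of $(x,y)$, because $\operatorname{Cov}(F_l,y)$ is proportional to $u_l^*=0$.

Given $(x,y,\hat V_n)$, the $m$ pairs

$$\big((\Gamma^{-1}g)_l,(\Gamma^{-1}\phi)_l\big)=n^{-1/2}\big(F_l^T\hat{\mathbf W}x,\ F_l^Ty\big)$$

are thus iid centered Gaussian, with variances $O_p(1)$. In probability, the covariance within a pair tends to $2\operatorname{tr}(WR\Omega)$ and the second variance tends to $2\operatorname{tr}(R^2)$.

Let $\sigma_l^0=1$ for outer $l$ and $\sigma_l^0=-\operatorname{sgn}(\Gamma^{-1}\phi)_l$ for middle $l$. By (A.4), the vectors $\sigma$ and $\sigma^0$ differ at no more than $\|u_J-u^*\|_2^2=O_p(s^2/n)$ outer indices. With $\tau=(s/n)^{1/3}$, a difference at a middle index requires

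$$|(\Gamma^{-1}\phi)_l|\le\tau\quad\text{or}\quad|\{(S_{JJ}^{-1}-\Gamma^{-1})\phi\}_l|>\tau.$$

The first event occurs $O_p(s\tau)$ times, by conditional normality. The second occurs $O_p(s^2/(n\tau^2))=O_p(s\tau)$ times, by (F3). So $\|\sigma-\sigma^0\|_2=o_p(\sqrt s)$, and

$$g^TS_{JJ}^{-1}\sigma=g^T\Gamma^{-1}u^*-\sum_{l\text{ middle}}(\Gamma^{-1}g)_l\operatorname{sgn}(\Gamma^{-1}\phi)_l+o_p(s).$$

The first term is $O_p(\sqrt s)$ by (F1). A centered Gaussian pair satisfies $\mathbb E[G_1\operatorname{sgn}G_2]=\sqrt{2/\pi}\operatorname{Cov}(G_1,G_2)/\operatorname{sd}(G_2)$. The conditional Chebyshev inequality now gives

$$g^TS_{JJ}^{-1}\sigma=-\frac{2m\operatorname{tr}(WR\Omega)}{\sqrt{\pi\operatorname{tr}(R^2)}}+o_p(s).$$

Together with (A.3), this proves (a).

**Step 5: the Lasso.** Replace $\sigma$ by $\mathbf 1$ in the definition of $\delta$. The bounds in Step 2 are unchanged, and they verify the Lasso optimality conditions with strict inequality off $J$. As $S_{JJ}$ is invertible, the solution is unique.

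Then (A.3) holds with $g^Tu_J$ in place of $g^TS_{JJ}^{-1}\sigma$. By (A.4), $g^Tu_J=O_p(\sqrt s+s^{3/2}/\sqrt n)$, which proves (c). ∎

*Verification of Remark 3.* Here $\hat W=W=I$ and $\Omega$ has zero diagonal. So A1–A4 and case (ii) of Lemma B.2 hold, $v=e_1$, and $g$ is centered. The only other use of antisymmetry in part (a) was for the first column in Step 2. There (F1) gives $\|S_{J1}\|_2=O_p(\sqrt{s/n})$ and $b_1=O_p(n^{-1/2})$. When $s=o(\sqrt n)$, Cauchy–Schwarz yields $(Su)_1=o_p(1)$ and $(b-S\delta)_1=o_p(\lambda)$, as required. ∎

### A.3 Proof of Theorem 2.2

It suffices to construct the models along a subsequence.

**Case 1: $\bar s\gamma\ge c$ along a subsequence.** Use the model of Section 3 with $R=AR(0.5)$, $\hat V_n=V=\operatorname{diag}(2,1,\dots,1)$ and $s=3\lfloor c/(3\gamma)\rfloor$. These matrices do not commute, so $\Omega$ can be chosen with $\mu>0$. The condition on $p$ gives $s\to\infty$ and $s\log^2p=o(n)$. By Theorem 3.1, $\hat U_n\overset d\to N(-\mu cA,1)$.

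**Case 2: $\bar s\gamma\to0$.** Now $\bar s\log^2p=o(n)$, and the second condition in (2.4) must fail. Along a subsequence we may therefore take $s=\bar s$ and $k=\min\{\bar s,\bar s_v\}-1\ge1$, with $ks\log^2p\ge cn$.

Choose disjoint $J,J'\subset\{2,\dots,p\}$ of sizes $s$ and $k$. Put $j=1$, $\beta=\mathbf 1_J$ and

$$z=\gamma\Big(\mathbf 1_{J'}+\frac{\sqrt{k/s}}{4K}\mathbf 1_J\Big),\qquad\Lambda=\frac{\mathbf 1_J\mathbf 1_{J'}^T+\mathbf 1_{J'}\mathbf 1_J^T}{4K\sqrt{ks}}+e_1z^T+ze_1^T.$$

Let the visits be jointly Gaussian, each with covariance $I_p$. Set $\operatorname{Cov}(X_{i1},X_{i2})=K\Lambda$ and let all other pairs of visits be uncorrelated. This is possible because $\|K\Lambda\|_2\le1/4+o(1)$.

Take Gaussian errors with $\hat V_n^{-1}=V^{-1}=I_K+(e_1e_2^T+e_2e_1^T)/2$. Then $\Sigma_W=I+\Lambda$, and multiplication shows that

$$v=(e_1-\gamma\mathbf 1_{J'})/(1-k\gamma^2).$$

Thus $s_v=k+1$, $\|v\|_1\to1$, and A1–A4 hold.

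The following statements hold with probability tending to one. All entries of $S-I$ are $O(\gamma)$ and $s\gamma\to0$, so $S_{JJ}^{-1}-I$ has maximum absolute row sum $o(1)$. Together with $\|b\|_\infty\le\lambda/4$, this verifies the conditions of Lemma B.4 with $\sigma=\mathbf 1$. Hence $\delta$ vanishes off $J$, and $\delta_l\le-\lambda/2$ on $J$.

Next, $H_{11}=1+O(\gamma)$ and $|H_{l1}|\le C\gamma\le\lambda'H_{11}$ for $l\ne1$. The vector $(1-\lambda')e_1/H_{11}$ is therefore feasible in (2.2). It uniquely minimizes $\|w\|_1$ under the single constraint $(Hw)_1\ge1-\lambda'$, so it equals $\hat v$. By (F1),

$$\mathcal R=\hat v_1H_{1J}\delta_J=\hat v_1z_J^T\delta_J+O_p(s\lambda/\sqrt n),\qquad z_J^T\delta_J\le-\frac{\gamma\lambda\sqrt{ks}}{8K}.$$

Since $\sqrt{nks}\,\gamma^2$ is bounded below, Lemma B.2 gives $\hat U_n\ge Z_n+c+o_p(1)$. ∎

### A.4 Proof of Theorem 4.1

Here $\Sigma_B=K^{-1}\operatorname{tr}(BR)\Sigma$, so case (ii) of Lemma B.2 applies and

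$$\mathcal R=\bar v^T(H-\Sigma_{\hat W})\delta+h^TH\delta.$$

The first term is $O_p(\sqrt s\lambda^2)$, by Lemma B.6 and A3.

Since $\|S\delta\|_\infty\le5\lambda/4$, Lemma B.6 with $B=I$ gives $\|\Sigma\delta\|_\infty=O_p(\lambda)$. A second application, with $B$ proportional to $\hat W$, gives $\|H\delta\|_\infty=O_p(\lambda)$. Hence

$$|h^TH\delta|\le\min\{\|Hh\|_\infty\|\delta\|_1,\ \|h\|_1\|H\delta\|_\infty\}=O_p(\min\{s,s_v\}\lambda^2).$$

Both terms are $o_p(n^{-1/2})$. ∎

## Appendix B: Proofs of Important Lemmas

We assume A1–A4 and $s\lambda^2\to0$ throughout. By linear programming duality, $\beta+\delta$ solves (2.1) exactly when some $u$ satisfies

$$\zeta:=Su\in\partial\|\beta+\delta\|_1,\qquad b-S\delta\in\lambda\,\partial\|u\|_1.\tag{B.1}$$

Equivalently, $(\delta,u)$ is a saddle point of

$$\mathcal L(d,w)=\|\beta+d\|_1+w^T(b-Sd)-\lambda\|w\|_1.$$

Any primal solution and any dual solution together form a saddle point.

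### B.1 Lemmas Needed for Theorems 2.1, 2.2 and 3.1

**Lemma B.1 (Primal and Dual Rates).** *With probability $1-O(p^{-2})$, we have $\|b\|_\infty\le\lambda/4$, and every pair satisfying (B.1) obeys $-\zeta^T\delta\ge\frac34\lambda\|u\|_1$ and*

$$\|d\|_1\le Cs\lambda,\qquad\|d\|_2^2+d^TSd\le Cs\lambda^2\qquad\text{for }d\in\{\delta,\lambda u\}.\tag{B.2}$$

*Proof.* The bound on $b$ follows from (F1). It makes $\beta$ feasible, so $\|\hat\beta\|_1\le\|\beta\|_1$ and hence $\|\delta\|_1\le2\sqrt s\|\delta\|_2$. Also $\delta^TS\delta\le\frac54\lambda\|\delta\|_1$. Now (F2) gives (B.2) for $\delta$.

By (B.1),

$$\|\delta\|_1\ge-\zeta^T\delta=\lambda\|u\|_1-u^Tb\ge\tfrac34\lambda\|u\|_1.$$

Finally $u^TSu=\zeta^Tu\le\|u\|_1$, and (F2) bounds $\|u\|_2$. ∎

**Lemma B.2 (Reduction).** *Let $s\log^2p=o(n)$. Suppose that either (i) $s\lambda\to0$, and put $\bar v=v$; or (ii) $\Sigma_{\hat W}$ is a multiple of $\Sigma_W$, and put $\bar v=\Sigma_{\hat W}^{-1}e_j$. Then $\bar v=\{1+o_p(1)\}v$. With probability tending to one, $h=\hat v-\bar v$ satisfies*

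$$\|Hh\|_\infty\le2\lambda',\qquad\|h\|_1\le Cs_v\lambda,\qquad h^THh\le C\min\{\lambda,s_v\lambda^2\}.$$

*For any initial estimator whose error satisfies (B.2) with probability tending to one, $\hat\Delta=\Delta+o_p(1)$ and*

$$\hat U_n=\{1+o_p(1)\}\big\{Z_n-\sqrt{n/\Delta}\,\mathcal R+o_p(1)\big\}.$$

*Proof.* We have $\|\Sigma_{\hat W}-\Sigma_W\|_2\le C\|\hat W-W\|_2$. By A4 this is $o_p(1)$, and it is $o_p(\lambda)$ in case (i). In both cases the claim on $\bar v$ follows, and $\|\Sigma_{\hat W}\bar v-e_j\|_\infty=o_p(\lambda)$. Applying (F1) conditionally on $\hat V_n$ shows that $\bar v$ is feasible in (2.2). Consequently

$$\|Hh\|_\infty\le2\lambda',\qquad\|h\|_1\le\min\{C,2\sqrt{s_v}\|h\|_2\},\qquad h^THh\le2\lambda'\|h\|_1.$$

By (F2), $\|h\|_2^2\le C\lambda\|h\|_1$. The stated bounds on $h$ follow.

Equation (2.3) can be written as

$$(H\hat v)_j(\hat T_n-\beta_j)=N^{-1}\hat v^T\mathbb X^T\hat{\mathbf W}\varepsilon-\mathcal R+\{(H\hat v)_j-1\}\delta_j.$$

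Here $|(H\hat v)_j-1|\le\lambda'$, so the last term is $O_p(\sqrt s\lambda^2)=o_p(n^{-1/2})$. Moreover,

$$N^{-1}\|\hat{\mathbf W}\mathbb X\hat v-\mathbf W\mathbb Xv\|_2^2=o_p(1).\tag{B.3}$$

Conditioning on $(\mathbb X,\hat V_n)$ shows that the noise term equals $\sqrt{\Delta/n}\,Z_n+o_p(n^{-1/2})$.

Finally, $\delta^TS\delta=o_p(1)$ gives $\check V=V+o_p(1)$. With (B.3) and (F1), this gives $\hat\Delta=\Delta+o_p(1)$. By A2, $\Delta$ is bounded away from zero and infinity. ∎

**Lemma B.3 (Localization).** *There is a deterministic set $\mathcal A$ with $|\mathcal A|\le Cs$ and $\|\delta_{\mathcal A^c}\|_1=O_p(s/\sqrt n)$.*

*Proof.* Let $(\delta^*,u^*)$ satisfy (B.1) with $(S,b)$ replaced by $(\Sigma,0)$. The proof of Lemma B.1 shows that this pair obeys (B.2). Put $\zeta^*=\Sigma u^*$, $r^*=-\Sigma\delta^*$, $r=b-S\delta$ and

$$\mathcal A=\operatorname{supp}\beta\cup\{l:|\zeta_l^*|\ge1/2\}\cup\{l:|r_l^*|\ge\lambda/2\}.$$

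Then $|\mathcal A|\le Cs$, and both $\delta^*$ and $u^*$ vanish off $\mathcal A$.

Let $q=(S-\Sigma)u^*$ and $q'=b-(S-\Sigma)\delta^*$. Monotonicity of the subdifferential, applied to each coordinate, gives

$$\begin{aligned}\tfrac12\|\delta_{\mathcal A^c}\|_1+\tfrac\lambda2\|u_{\mathcal A^c}\|_1&\le(\zeta-\zeta^*)^T(\delta-\delta^*)+(r-r^*)^T(u-u^*)\\&=q^T(\delta-\delta^*)+q'^T(u-u^*).\end{aligned}$$

By (F1), $\|q\|_\infty\le1/4$ and $\|q'\|_\infty\le\lambda/2$ with probability tending to one. Absorbing the coordinates outside $\mathcal A$ into the left side leaves

$$\tfrac14\|\delta_{\mathcal A^c}\|_1\le C\sqrt s\lambda\|q_{\mathcal A}\|_2+C\sqrt s\|q'_{\mathcal A}\|_2.$$

The variance bounds in (F1) give $\|q_{\mathcal A}\|_2=O_p(s/\sqrt n)$ and $\|q'_{\mathcal A}\|_2=O_p(\sqrt{s/n})$. ∎

**Lemma B.4 (Explicit Solution).** *Let $\beta=\mathbf 1_J$, let $S_{JJ}$ be invertible, and let $u,\delta$ vanish off $J$ and satisfy (A.2). Suppose that $u_J$ has no zero entry and $\|\delta\|_\infty<1$. Suppose also that $|(Su)_l|<1$ and $|(b-S\delta)_l|\le\lambda$ for $l\notin J$. Then $\beta+\delta$ is the unique solution of (2.1).*

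*Proof.* The pair satisfies (B.1). Every other solution satisfies (B.1) with the same $u$. It must then vanish off $J$, and its error $d$ must satisfy $(b-Sd)_J=\lambda\sigma$. This forces $d=\delta$. ∎

### B.2 Lemmas Needed for Theorem 4.1

The first lemma adapts the rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma B.5 (Gaussian Increments).** *Let $F$ be $L$-Lipschitz on $\mathbb R^N$. Let $z,z'$ be independent Gaussian vectors with $\mathbb Ez'=0$, $\operatorname{Cov}(z)\succeq\kappa^{-1}I$ and $\operatorname{Cov}(z')\preceq\kappa I$. For $r\ge1$, with probability at least $1-2e^{-r^2/2}-e^{-N}$,*

$$|F(z+N^{-1/2}z')-F(z)|\le C_\kappa Lr/\sqrt N.$$

*Proof.* Write $z=z_0+\kappa^{-1/2}g$ and $z'=\kappa^{-1/2}Eg'$. Here $\|E\|_2\le\kappa$, and $g,g'$ are independent standard Gaussian vectors, independent of $z_0$. Condition on $z_0$, and put $F_0(g)=F(z_0+\kappa^{-1/2}g)$ and $\tau=N^{-1/2}$.

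Run the flow $\dot g_t=Eg'_t$, $\dot g'_t=-E^Tg_t$ from $(g,g')$. It is orthogonal, so $(g_t,g'_t)$ is standard Gaussian for each $t$. For smooth $F$,

$$F_0(g_\tau)-F_0(g)=\int_0^\tau\nabla F_0(g_t)^TEg'_t\,dt.$$

By Jensen's inequality, the moment generating function of this difference at $\omega$ is at most $\exp(\omega^2\tau^2\kappa L^2/2)$. Uniform approximation extends this bound to Lipschitz $F$. The difference is thus at most $\sqrt\kappa L\tau r$ in absolute value, with probability at least $1-2e^{-r^2/2}$.

Finally, $\|g_\tau-g-\tau Eg'\|_2\le\tau^2\kappa^2\|(g,g')\|_2/2$, and $\|(g,g')\|_2\le3\sqrt N$ with probability at least $1-e^{-N}$. ∎

**Lemma B.6 (Decoupling).** *In the Gaussian model of Theorem 4.1, $\|(S_B-\Sigma_B)\delta\|_\infty=O_p(\sqrt s\lambda^2)$, uniformly over symmetric $B$ with $\|B\|_2\le1$.*

*Proof.* By linearity it suffices to treat one $B$. Fix a coordinate $k$. All bounds below hold with probability $1-O(p^{-2})$, uniformly in $k$, so a union bound will finish the proof. Choose a deterministic $\rho=C\sqrt s\lambda\ge\lambda$ such that Lemma B.1 gives $\|\delta\|_2\le\rho/4$. Note that $\rho\to0$.

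**Step 1: a deterministic direction aligned with $\zeta$.** If $\|\beta\|_2\le\rho$, set $\xi=\beta$. Otherwise set $\xi_l=\operatorname{sgn}(\beta_l)\min\{|\beta_l|,\tau\}$, with $\tau$ chosen so that $\|\xi\|_2=\rho$. We claim that

$$\zeta^T\xi\ge\tfrac23D,\qquad D:=\|\xi+\delta\|_1+\lambda\|u\|_1\le Cs\lambda.\tag{B.4}$$

By Lemma B.1, it is enough to show $\zeta^T(\xi+\delta)\ge\frac23\|\xi+\delta\|_1$. This follows from (B.1) if $\xi=\beta$.

Otherwise, $\zeta_l(\xi_l+\delta_l)=|\xi_l+\delta_l|$ whenever $|\beta_l|\le\tau$ or $|\delta_l|<\tau$. At all remaining indices, $|\xi_l+\delta_l|\le2\delta_l^2/\tau$. Thus

$$\zeta^T(\xi+\delta)\ge\|\xi+\delta\|_1-\rho^2/(4\tau).$$

Since $\tau\|\xi+\delta\|_1\ge\xi^T(\xi+\delta)\ge3\rho^2/4$, the claim follows.

**Step 2: removing two Gaussian directions.** Choose a deterministic $p\times2$ matrix $Q=(q_1,q_2)$ with $Q^T\Sigma Q=I_2$, $q_1=e_k/\sqrt{\Sigma_{kk}}$ and $\xi$ in its range. Define

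$$G=(x,y)=\mathbb XQ,\quad\Pi=I-QQ^T\Sigma,\quad\mathbb X_0=\mathbb X\Pi,\quad a=Q^T\Sigma\delta,\quad\theta=Q^T\Sigma u.$$

By separability, $x$ and $y$ are iid $N(0,\mathbf R)$ and independent of $\mathbb X_0$. Also

$$\mathbb X\delta=\mathbb X_0\delta+Ga,\quad\mathbb Xu=\mathbb X_0u+G\theta,\quad\mathbb X_0\xi=0,\quad\|a\|_2+\lambda\|\theta\|_2\le C\rho.$$

Put $\tilde\varepsilon=\mathbf R\mathbf V^{-1}\varepsilon$. By (F1), $N^{-1}G^TG=I_2+O(\lambda)$ and $N^{-1}G^T\mathbf BG=K^{-1}\operatorname{tr}(BR)I_2+O(\lambda)$. Likewise, all entries of $N^{-1}\mathbb X_0^Tz$ and $N^{-1}\mathbb X_0^T\mathbf Bz$ are $O(\lambda)$ for $z\in\{x,y,\tilde\varepsilon\}$.

Introduce the seminorm

$$\nu(z)=N^{-1}\max\{|z^T\mathbb X_0\delta|,\ |z^T\mathbf B\mathbb X_0\delta|,\ \lambda|z^T\mathbb X_0u|\}.$$

Then $|\{(S_B-\Sigma_B)\delta\}_k|\le C\{\nu(x)+\rho\lambda\}$, so it remains to prove $\nu(x)\le C\rho\lambda$.

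We record three bounds. As $\mathbb X_0\delta=\mathbb X_0(\xi+\delta)$,

$$\nu(z)\le C\lambda D\le C\rho^2\qquad\text{for }z\in\{x,y,\tilde\varepsilon\}.\tag{B.5}$$

Next, $\zeta^T\xi=N^{-1}(\mathbb X\xi)^T(\mathbb X_0u+G\theta)\le C\rho(D+\|\theta\|_2)$. With (B.4) and $\rho\to0$, this gives

$$D\le C\rho\|\theta\|_2.\tag{B.6}$$

Finally, (B.1) bounds both $|q_1^TS\delta|$ and $\lambda|q_1^TSu|$ by $C\lambda$. Expanding these two quantities gives

$$|a_1|+\lambda|\theta_1|\le C\lambda+2\nu(x).\tag{B.7}$$

**Step 3: increments of the optimal value.** Let

$$\Theta=\{(\alpha,\vartheta)\in\mathbb R^2\times\mathbb R^2:\|\alpha\|_2\le1,\ \max(1,|\vartheta_1|)\le|\vartheta_2|\le n\}.$$

For a deterministic point of $\Theta$, put

$$z_1=G\vartheta,\qquad z_2=\varepsilon-G\alpha,\qquad f=x-\frac{\vartheta_1}{\vartheta_2}y+\Big(\alpha_1-\frac{\vartheta_1}{\vartheta_2}\alpha_2\Big)\tilde\varepsilon.$$

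Direct calculation gives $\operatorname{Cov}(f,z_1)=\operatorname{Cov}(f,z_2)=0$. So $f$ is independent of $(z_1,z_2,\mathbb X_0)$, and $\operatorname{Cov}(f)\preceq CI$.

We also have $\operatorname{Cov}(z_2\mid z_1)\succeq\mathbf V$. Given $z_2$, the precision matrix of $(x,y)$ is $I_2\otimes\mathbf R^{-1}+\alpha\alpha^T\otimes\mathbf V^{-1}\preceq2MI$. Hence $\operatorname{Cov}(z_1\mid z_2)\succeq(2M)^{-1}I$.

Let $\mathcal D=\{d\in\operatorname{range}\Pi:\|d\|_2+N^{-1/2}\|\mathbb X_0d\|_2\le C\rho\}$, with $C$ large enough that $\Pi\delta$ and $\lambda\Pi u$ lie in $\mathcal D$. Define

$$\Psi(z_1,z_2)=\min_{d\in\mathcal D}\max_{w\in\lambda^{-1}\mathcal D}\Big\{\|\beta+d+Q\alpha\|_1-\lambda\|w+Q\vartheta\|_1+\frac{(\mathbb X_0w)^T(z_2-\mathbb X_0d)-z_1^T\mathbb X_0d}N\Big\}.$$

As a function of its two arguments, $\Psi$ is random only through $\mathbb X_0$. It is $C\rho/\sqrt N$-Lipschitz in $z_1$, and $\lambda\Psi$ has the same Lipschitz bound in $z_2$.

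Apply Lemma B.5 with $r=5\sqrt{\log p}$, conditioning on $\mathbb X_0$ and the other argument. With probability $1-O(p^{-12})$, for $B'\in\{I,B\}$,

$$\begin{aligned}|\Psi(z_1\pm N^{-1/2}\mathbf B'f,z_2)-\Psi(z_1,z_2)|&\le C\rho\lambda/\sqrt N,\\ \lambda|\Psi(z_1,z_2\pm N^{-1/2}f)-\Psi(z_1,z_2)|&\le C\rho\lambda/\sqrt N.\end{aligned}\tag{B.8}$$

Take a union bound over a $p^{-2}$-net of $\Theta$ with $O(p^{10})$ points. With probability at least $1-Ce^{-N}$, we have $\|x\|_2+\|y\|_2+\|\varepsilon\|_2\le C\sqrt N$. The left sides of (B.8) are then $C\sqrt p$-Lipschitz in $(\alpha,\vartheta)$ on each of the two convex components of $\Theta$. The discretization error is at most $Cp^{-3/2}\le C\rho\lambda/\sqrt N$. So (B.8) holds simultaneously on $\Theta$.

**Step 4: conclusion.** Suppose first that $|\theta_2|\ge\max(1,|\theta_1|)$. Then $(a,\theta)\in\Theta$, and we take $(\alpha,\vartheta)=(a,\theta)$. The expression in braces equals $\mathcal L(d+Qa,w+Q\theta)-z_1^Tz_2/N$, so $(\Pi\delta,\Pi u)$ is a saddle point of it. Fixing $d=\Pi\delta$, or $w=\Pi u$, shows that for every $z'$,

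$$\Psi(z_1+z',z_2)\le\Psi(z_1,z_2)-\frac{z'^T\mathbb X_0\delta}N,\qquad\Psi(z_1,z_2+z')\ge\Psi(z_1,z_2)+\frac{z'^T\mathbb X_0u}N.$$

With (B.8), these inequalities give $\nu(f)\le C\rho\lambda$. By (B.6), $|\theta_1/\theta_2|D\le C\rho|\theta_1|$. The definition of $f$ and (B.5) now yield

$$\nu(x)\le C\rho\lambda+C(|\theta_1/\theta_2|+|a_1|)\lambda D\le C\rho(\lambda+\lambda|\theta_1|+|a_1|).$$

If instead $|\theta_2|<\max(1,|\theta_1|)$, the same final bound follows directly from (B.5) and (B.6).

In both cases (B.7) gives $\nu(x)\le C\rho\{\lambda+\nu(x)\}$. Since $\rho\to0$, we conclude that $\nu(x)\le C\rho\lambda$. ∎
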